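# Fair Consensus from Closest Fair Clustering: The Optimal Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair consensus clustering asks for a fair clustering that is close to a collection of input clusterings. Chakraborty et al. [COLT'25] reduced it to *closest fair clustering*, turning an $\alpha$-approximation into an $(\alpha+2)$-approximation, and asked whether a tighter reduction exists. For the median objective, the ratio has since been lowered to $\alpha+1.92$.

We show that the best ratio of a black-box reduction for the median objective is exactly $\alpha+1$. From the inputs alone one can construct $O(\alpha^2/\varepsilon^2)$ clusterings such that, for every fairness constraint, repairing one of them gives an $(\alpha+1+\varepsilon)$-approximation. Beating $\alpha+1$ takes exponentially many repairs. In polynomial time we achieve $\alpha+11/9+\varepsilon$ in general, and the optimal ratio when the inputs have a bounded number of clusters.

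We also show that proportional fairness allows more than the black-box bound. For inputs with a bounded number of clusters, we give a polynomial-time approximation scheme for any number of groups and every $\ell$-mean objective, including the center objective.

## 1 Introduction

Automated decisions about people often depend on how those people have been grouped, and a grouping learned from biased data can disadvantage a protected community. Chierichetti et al. [11] proposed requiring every cluster to represent the protected groups in a balanced way. Many versions of this requirement are now in use, so algorithms that work for all of them are especially useful.

*Consensus clustering* combines several clusterings of one dataset into a single clustering. The distance between two clusterings is the number of pairs on which they disagree. One minimizes the $\ell$-mean of the distances to the inputs, where $\ell=1$ gives the *median* objective and $\ell=\infty$ gives the *center* objective. Without fairness, the median problem is APX-hard [4]. It has a $4/3$-approximation [1], recently improved to $1.21+\varepsilon$ [2]. For the center objective, Das and Kumar [14] obtained a ratio below 2.

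Chakraborty, Chatterjee, Das, Nguyen and Nobahari [7] introduced the fair version together with its one-input case, *closest fair clustering*. For two groups they solve closest fair clustering within $\alpha=1$, $17$ or $33$, according to whether the group ratio is $1:1$, integral or arbitrary. For a set $\chi$ of groups, $\alpha=O(|\chi|^{3.81})$ is known [5]. The consensus algorithm of [7] repairs each input and keeps the best result, which gives ratio $\alpha+2$ for every $\ell$. This reduction uses nothing about the meaning of fairness.

The conclusion of [7] asks whether the reduction can be tightened. A follow-up [6] achieves $\alpha+1.92$ for the median objective and raises the question again. It observes that hardness results rule out ratio exactly $\alpha$. We determine the optimal ratio.

### 1.1 Our Contribution

**Reducing Fair Consensus to Closest Fair Clustering.** A *constraint* is any nonempty family of clusterings. An *$\alpha$-oracle* returns a member of the family that is within a factor $\alpha$ of being closest to a query. Our first result is a polynomial-time reduction.

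**Theorem 1.** *Fix $\varepsilon>0$. There is a deterministic algorithm, running in time polynomial in the input size and $\alpha$, that makes $O(\alpha^2/\varepsilon^2)$ non-adaptive calls to an $\alpha$-oracle for an arbitrary constraint and approximates the median consensus within*
$$\alpha+\frac65+\frac1{25\alpha+20}+\varepsilon\ \le\ \alpha+\frac{11}{9}+\varepsilon .$$

The queries do not depend on the constraint, and their number does not depend on the size of the instance. For two equal groups, the ratio drops from the $2.92$ of [6] to $20/9+\varepsilon$.

The excess over $\alpha+1$ comes only from approximating an *unconstrained* clustering problem.

**Theorem 2.** *With unbounded computation, $O(\alpha^2/\varepsilon^2)$ non-adaptive calls suffice for ratio $\alpha+1+\varepsilon$. For fixed $\alpha,k,\varepsilon$, this ratio is achieved in randomized polynomial time when every input has at most $k$ clusters.*

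This is best possible, already for $k=2$.

**Theorem 3.** *For all $\alpha\ge1$ and $\varepsilon>0$ there is $c>0$ such that the following holds for infinitely many $n$. There are two clusterings of $n$ points, with at most two clusters each, on which every black-box reduction making at most $2^{cn}$ calls fails. More precisely, for every $\ell\in[1,\infty]$ and every such reduction, possibly randomized and adaptive, there are a constraint and an $\alpha$-oracle on which it finds an $(\alpha+1-\varepsilon)$-approximate $\ell$-mean consensus with probability at most $2^{-cn}$.*

The ratio $\alpha+2$ is not the black-box barrier for any other $\ell$ either.

**Theorem 4.** *Fix $\alpha\ge1$ and $\varepsilon>0$. For every $\ell\in[1,\infty]$, a randomized reduction with unbounded computation and logarithmically many calls achieves ratio $\frac12\big(1+\alpha+\sqrt{\alpha^2+6\alpha+1}\big)+\varepsilon$.*

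For small $\varepsilon$ this ratio is below $\alpha+2$. For an exact oracle it is $1+\sqrt2+\varepsilon$.

**Beyond Black-Box Reductions.** Theorem 3 says that a better algorithm must use the structure of the constraint. For proportional fairness this is possible on a class of inputs that includes those of Theorem 3.

**Theorem 5.** *Fix $k$ and $\varepsilon>0$, and consider proportional fairness with any number of groups. Suppose that every input has at most $k$ clusters, or that the greatest common divisor of the group sizes is at most $k$. Then for every $\ell\in[1,\infty]$, a $(1+\varepsilon)$-approximate $\ell$-mean fair consensus can be computed in deterministic polynomial time.*

The closest earlier schemes are for the median objective with a bounded number of clusters and no fairness constraint [3, 13].

| Objective and constraint | Setting | Previous | This paper |
|---|---|---|---|
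| Median, any constraint | Polynomial time | $\alpha+1.92$ [6] | $\alpha+11/9$ |
| Median, any constraint | Few clusters, or unbounded time | $\alpha+1.92$ [6] | $\alpha+1$, optimal |
| Any $\ell$, any constraint | Unbounded time | $\alpha+2$ [7] | $\frac12(1+\alpha+\sqrt{\alpha^2+6\alpha+1})$ |
| Any $\ell$, proportional fairness | Few clusters | $3,19,35$ [7]; $O(\lvert\chi\rvert^{3.81})$ [5] | $1$ |

*Table 1: Approximation ratios. Each new ratio has an additive $\varepsilon$.*

## 2 Preliminaries

**Notations.** The inputs are clusterings $\mathcal D_1,\dots,\mathcal D_m$ of a set $V$ of $n$ points. We identify a clustering with the $0/1$ vector, indexed by unordered pairs, that marks the co-clustered pairs. Then $\operatorname{dist}$ is the Hamming distance. The norm $\|\cdot\|$ is Euclidean, $1_S$ is the indicator vector of $S\subseteq V$, and $x^+=\max(x,0)$. Finite parameters are rational, and $\varepsilon\le1$.

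**Consensus clustering.** Put
$$\operatorname{cost}_\ell(X)=\Big(\frac1m\sum_i\operatorname{dist}(X,\mathcal D_i)^\ell\Big)^{1/\ell},$$
with the maximum distance for $\ell=\infty$. We write $\operatorname{cost}$ for $\operatorname{cost}_1$. Given a constraint $\mathbb F$, the goal is to minimize $\operatorname{cost}_\ell$ over $\mathbb F$. An optimal solution is denoted by $\mathcal F^*$.

**Fair clustering.** Let $V$ be partitioned into color classes $V_c$. A set $S$ is *proportionally fair* if $|S\cap V_c|=|S||V_c|/n$ for all $c$. A clustering is proportionally fair if all its clusters are. Only Theorem 5 uses this particular constraint.

**Black-box reductions.** An $\alpha$-oracle maps a clustering $X$ to some $\mathcal O(X)\in\mathbb F$ with $\operatorname{dist}(X,\mathcal O(X))\le\alpha\min_{F\in\mathbb F}\operatorname{dist}(X,F)$. A *black-box reduction* knows $\alpha$ and the inputs, and accesses $\mathbb F$ only through the oracle. By the triangle and Minkowski inequalities,
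$$\operatorname{cost}_\ell(\mathcal O(X))\le\operatorname{cost}_\ell(X)+\alpha\operatorname{dist}(X,\mathcal F^*).\tag{1}$$

**Fractional clusterings.** For pair-indexed vectors $x,y$ with entries in $[0,1]$, define
$$d(x,y)=\sum_e\big(x_e(1-y_e)+y_e(1-x_e)\big)=\sum_e x_e+\langle 1-2x,y\rangle .$$
This function is symmetric and affine in each argument. It equals the $\ell_1$ distance if one argument is integral. Hence $\operatorname{cost}(X)=d(X,w)$, where $w=\frac1m\sum_i\mathcal D_i$. Expanding both sides gives the standard negative-type identity
$$2d(x,y)=d(x,x)+d(y,y)+2\|x-y\|^2,\tag{2}$$
in which all terms are nonnegative.

Let $\mathcal M$ be the set of vectors $y$ with entries in $[0,1]$ such that:

- $y_{uv}+y_{vs}-y_{us}\le1$ for all distinct $u,v,s$;
- the symmetric matrix with unit diagonal and off-diagonal entries $y_{uv}$ is positive semidefinite.

This set is convex and compact, and it contains every clustering. The *fitting problem* is to minimize $d(X,z)$ over all clusterings $X$, for a given $z\in\mathcal M$.

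## 3 Technical Overview

**Why $\alpha+1$ is the right ratio.** By (1), we want a query that has low cost and is close to the unknown $\mathcal F^*$. A random input is at expected distance $\mathrm{OPT}$ from $\mathcal F^*$, but it may cost nearly $2\,\mathrm{OPT}$. An unconstrained median costs at most $\mathrm{OPT}$, but it may lie at distance $2\,\mathrm{OPT}$.

We view the choice as a game in which an adversary draws $\mathcal F^*$ from a distribution with mean $y$. By (2), at least one of $d(w,w)$ and $d(y,y)$ is at most $d(w,y)$. In the first case we answer with a random input. In the second we answer with an independent sample from the adversary's own distribution. Either way, the right side of (1) has expectation at most $(1+\alpha)d(w,y)$. The minimax theorem then gives one distribution of queries that works for every $\mathcal F^*$.

**Making the reduction efficient.** We cannot optimize over distributions of clusterings, so the adversary instead plays in $\mathcal M$, using online gradient ascent [21] with a proximal term [15]. A point of $\mathcal M$ need not come from a distribution, so we cannot sample from it. We replace sampling by solving a fitting problem, and add a term to the gradient that pays for the difference. The gradient norms are controlled by costs rather than by $n$, which keeps the number of rounds constant.

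**Fitting within $5/4$.** We use the cluster-insertion local search of Cohen-Addad et al. [12]. The analysis compares three operations on a target cluster: inserting it, inserting it together with a current cluster, and discarding one of its pieces. A suitable combination of these, together with the triangle inequality, gives ratio $5/4$.

**The approximation scheme.** With few clusters, only constantly many clusters of $\mathcal F^*$ matter. We guess their sizes and replace each distance by an affine upper bound that is nearly tight at $\mathcal F^*$. What remains is an assignment problem with color quotas and $m$ objectives. Only $O(\log m)$ points affect these objectives very differently, and we guess their labels. The others are rounded by short exchanges that preserve the quotas.

**The lower bound.** We hide a random optimum among the pairs on which two inputs disagree. Any fixed query is almost surely at distance at least about $\mathrm{OPT}$ from it. The oracle may therefore spend about $\alpha\cdot\mathrm{OPT}$ on pairs where the inputs agree, and it reveals nothing by doing so.

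## 4 Conclusion

For the median objective, the optimal black-box reduction from fair consensus to closest fair clustering has ratio $\alpha+1$. Three questions remain open.

1. For general inputs, our polynomial-time ratio exceeds $\alpha+1$ by up to $2/9$. We do not know whether any such gap is necessary.
2. For $\ell>1$, Theorems 3 and 4 do not match, and the reduction of Theorem 4 is not efficient.
3. The constraint in Theorem 3 is constructed for the proof. That theorem does not limit algorithms designed for a specific notion of fairness, and the best ratios for such notions are not determined here.

## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Consensus clustering: online and fully dynamic. arXiv:2612.11343.

[3] P. Bonizzoni, G. Della Vedova, R. Dondi. A PTAS for the minimum consensus clustering problem with a fixed number of clusters. arXiv:0907.1840.

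[4] P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang. On the approximation of correlation clustering and consensus clustering. *JCSS*, 2008.

[5] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. arXiv:2511.11539.

[6] D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. A generic framework for fair consensus clustering in streams. AAMAS 2026. arXiv:2602.11500.

[7] D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen, R. Nobahari. Towards fair representation: clustering and consensus. COLT 2025. arXiv:2506.08673.

[8] D. Chakraborty, H. Das, S. Dey, A. H. Y. Yan. Improved rank aggregation under fairness constraint. IJCAI 2025.

[9] S. Chawla, K. Makarychev, T. Schramm, G. Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. STOC 2015.

[10] C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.

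[11] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.

[12] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. STOC 2024.

[13] T. Coleman, A. Wirth. A polynomial time approximation scheme for $k$-consensus clustering. SODA 2010.

[14] D. Das, A. Kumar. Breaking the two approximation barrier for various consensus clustering problems. SODA 2025.

[15] J. Duchi, Y. Singer. Efficient online and batch learning using forward backward splitting. *JMLR*, 2009.

[16] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[17] I. Giotis, V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

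[19] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. STOC 2007.

[20] M. Li, B. Ma, L. Wang. On the closest string and substring problems. *J. ACM*, 2002.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

---

**Organization of Appendix.** Appendix A gives the reduction and proves Theorems 1 and 2. Appendix B supplies the fitting algorithm used in Theorem 1. Appendices C, D and E prove Theorems 4, 5 and 3, respectively.

## A Reducing Fair Consensus to Closest Fair Clustering

Let $\mathrm{Fit}$ be a subroutine that maps $z\in\mathcal M$ to a clustering. For $\rho\ge1$ define
$$R(\rho)=\frac{\rho(1+\alpha)^2}{1+\rho\alpha}.$$
Then $R(1)=\alpha+1$, $R(5/4)=\alpha+\frac65+\frac1{25\alpha+20}$, and $0<R'(\rho)\le1$.

**Theorem 6.** *Let $G$ be any clustering. Suppose that every call in Algorithm 1 satisfies $d(\mathrm{Fit}(z),z)\le\rho\,d(G,z)+\zeta$, where $\zeta\ge0$. Then*
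$$\frac1T\sum_{t=1}^T\big(\operatorname{cost}(X_t)+\alpha\operatorname{dist}(X_t,G)\big)\le(R(\rho)+\varepsilon)\operatorname{cost}(G)+(1+\alpha)\zeta .$$

### A.1 Details of the Algorithm

Set
$$\theta=\frac{\rho\alpha}{1+\rho\alpha},\qquad\gamma=\theta(1+\alpha)-\alpha=\frac{\alpha(\rho-1)}{1+\rho\alpha}\in[0,1),$$
$$\gamma'=\gamma+\frac\varepsilon2,\qquad\eta=\frac{\varepsilon}{64\alpha^2},\qquad T=\Big\lceil\frac{70\alpha^2}{\varepsilon^2}\Big\rceil .$$

**Algorithm 1.** Start with $y_1=w$. For $t=1,\dots,T$:

1. Put $z_t=(w+\alpha y_t)/(1+\alpha)$.
2. Let $X_t$ minimize $d(\cdot,z_t)$ among $\mathrm{Fit}(z_t),\mathcal D_1,\dots,\mathcal D_m$.
3. Put $h_t=2\alpha(w-X_t)+2\theta(w-y_t)$.
4. Let $y_{t+1}$ be the Euclidean projection onto $\mathcal M$ of $y_t+\eta h_t-\eta\gamma'(1-2w)$.

Return the cheapest of $\mathcal O(X_1),\dots,\mathcal O(X_T)$.

### A.2 Approximation Guarantee

Write $r=d(G,w)=\operatorname{cost}(G)$ and $u_t=d(w,y_t)$.

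**Lemma 7.** *For every $t$, we have $\|h_t\|^2\le64\alpha^2u_t$ and*
$$\operatorname{cost}(X_t)+\alpha\operatorname{dist}(X_t,G)\le R(\rho)\,r+\gamma(u_t-r)+\langle h_t,G-y_t\rangle+(1+\alpha)\zeta .$$

**Proof:** Let $\phi_t=(1+\alpha)d(X_t,z_t)=d(X_t,w)+\alpha d(X_t,y_t)$. The guarantee of $\mathrm{Fit}$ gives
$$\phi_t\le\rho r+\rho\alpha\,d(G,y_t)+(1+\alpha)\zeta .\tag{3}$$
The clustering $X_t$ is also at least as good as a uniformly random input. Hence, by (2),
$$\phi_t\le d(w,w)+\alpha u_t\le(2+\alpha)u_t-d(y_t,y_t).\tag{4}$$

By (2) and (4), $\|y_t-w\|^2\le u_t$ and $\|X_t-y_t\|^2\le\phi_t/\alpha\le3u_t$. So $\|X_t-w\|\le3\sqrt{u_t}$, and $\|h_t\|\le(6\alpha+2)\sqrt{u_t}\le8\alpha\sqrt{u_t}$.

Now add $1-\theta$ times (3) to $\theta$ times (4). Since $(1-\theta)\rho\alpha=\theta$,
$$\phi_t\le(1-\theta)\rho r+\theta(2+\alpha)u_t+\theta\big(d(y_t,G)-d(y_t,y_t)\big)+(1+\alpha)\zeta .\tag{5}$$
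For any $x$, the definition of $d$ gives $\langle2(w-x),G-y_t\rangle=d(x,G)-d(x,y_t)-(r-u_t)$. Therefore
$$\langle h_t,G-y_t\rangle=\alpha\big(d(X_t,G)-d(X_t,y_t)\big)+\theta\big(d(y_t,G)-d(y_t,y_t)\big)-(\alpha+\theta)(r-u_t).$$
The quantity to be bounded equals $\phi_t+\alpha(d(X_t,G)-d(X_t,y_t))$. By (5), it is at most
$$(1-\theta)\rho r+\theta(2+\alpha)u_t+(\alpha+\theta)(r-u_t)+\langle h_t,G-y_t\rangle+(1+\alpha)\zeta .$$
The coefficient of $u_t$ is $\gamma$. The coefficients of $r$ and $u_t$ add up to $(1-\theta)\rho+\theta(2+\alpha)=R(\rho)$. ∎

**Lemma 8.** $\sum_{t=1}^T\big(\langle h_t,G-y_t\rangle+\gamma(u_t-r)\big)\le\varepsilon Tr$.

**Proof:** Since $G\in\mathcal M$, the optimality condition of the projection gives
$$\eta\langle h_t-\gamma'(1-2w),G-y_{t+1}\rangle\le\langle y_{t+1}-y_t,G-y_{t+1}\rangle .\tag{6}$$
The right side equals $\frac12\big(\|G-y_t\|^2-\|G-y_{t+1}\|^2-\|y_{t+1}-y_t\|^2\big)$. On the left, $\langle1-2w,G-y_{t+1}\rangle=r-u_{t+1}$. Add to (6) the inequality
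$$\eta\langle h_t,y_{t+1}-y_t\rangle\le\tfrac12\eta^2\|h_t\|^2+\tfrac12\|y_{t+1}-y_t\|^2$$
and divide by $\eta$. By Lemma 7, $\eta\|h_t\|^2\le\varepsilon u_t$, so
$$\langle h_t,G-y_t\rangle+\gamma'(u_{t+1}-r)\le\frac{\|G-y_t\|^2-\|G-y_{t+1}\|^2}{2\eta}+\frac\varepsilon2u_t .$$

By (2), $\|G-y_1\|^2\le r$ and $u_1=d(w,w)\le2r$. In particular, $\sum_tu_{t+1}\ge\sum_tu_t-2r$. Summing over $t$, the left side of the lemma is at most
$$\frac\varepsilon2Tr+\frac r{2\eta}+2\gamma'r\le\frac\varepsilon2Tr+\frac{35\alpha^2}{\varepsilon}r\le\varepsilon Tr .\qquad∎$$

Theorem 6 follows by averaging Lemma 7 over $t$ and applying Lemma 8.

### A.3 Overall Approximation

If $\operatorname{cost}(\mathcal F^*)=0$, then all inputs equal $\mathcal F^*$ and $X_1=\mathcal F^*$. So assume $\operatorname{cost}(\mathcal F^*)\ge1/m$.

**Runtime Analysis.** The set $\mathcal M$ has a polynomial-time separation oracle. It contains a ball of radius $1/\mathrm{poly}(n)$ around the all-$\frac12$ vector. The ellipsoid method [18] therefore finds, in polynomial time, a point of $\mathcal M$ exponentially close to the projection. The analysis uses the projection only through (6) and membership in $\mathcal M$. The resulting error in (6) is exponentially small and is absorbed into $\varepsilon\operatorname{cost}(\mathcal F^*)$.

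**Proof of Theorem 1:** Use the $(5/4+\varepsilon)$-approximation of Theorem 9 below as $\mathrm{Fit}$. Apply Theorem 6 with $G=\mathcal F^*$ and $\zeta=0$, use (1), and rescale $\varepsilon$. ∎

**Proof of Theorem 2:** For the first statement, solve each fitting problem exactly and take $\rho=1$.

For the second, let $r=\operatorname{cost}(\mathcal F^*)$. We first show that $\mathcal F^*$ is close to a clustering with few clusters. Choose an input $\mathcal D$ with $\operatorname{dist}(\mathcal F^*,\mathcal D)\le r$. Call a cluster of $\mathcal F^*$ *small* if it has at most $\sqrt r$ points, and *large* otherwise.

- If $K\in\mathcal D$ contains $s$ points of small clusters, then $s(s-\sqrt r)\le2r$, so $s\le2\sqrt r$. Thus the small clusters contain at most $2k\sqrt r$ points in total.
- Each large cluster meets some $K\in\mathcal D$ in more than $\sqrt r/k$ points. If $q$ large clusters do so for the same $K$, then $\binom q2r/k^2\le r$, so $q\le2k$. Thus there are at most $2k^2$ large clusters.

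Assign the small clusters independently and uniformly to $\lceil2k^2/\varepsilon\rceil$ groups, and merge each group. This joins at most $\varepsilon r$ pairs in expectation. Hence some clustering $G$ with at most $k'=2k^2+\lceil2k^2/\varepsilon\rceil$ clusters satisfies $\operatorname{dist}(G,\mathcal F^*)\le\varepsilon r$.

Next we construct $\mathrm{Fit}$. For fixed $k'$ and $\varepsilon$, Giotis and Guruswami [17] give a randomized polynomial-time $(1+\varepsilon)$-approximation for minimizing disagreements on a complete $\pm$-labeled graph over clusterings with at most $k'$ clusters. We pass to weights by a standard blow-up, as in [9].

Replace each point by $B$ copies, mutually labeled $+$. Independently label each pair of copies of distinct points $u,v$ with $+$ with probability $z_{uv}$. A clustering $Y$ of the copies induces a random clustering $X_Y$ of $V$ by choosing one copy of each point uniformly. The expected number of disagreements of $Y$ is at least $B^2\,\mathbb E\,d(X_Y,z)$, with equality if $Y$ keeps the copies of each point together.

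By Hoeffding's inequality and a union bound, with high probability all $(k')^{nB}$ disagreement counts are within $O((nB)^{3/2}\sqrt{\log k'})$ of their expectations. Run the algorithm of [17], and choose the copies by conditional expectations. For a sufficiently large polynomial $B$, the result $X$ satisfies
$$d(X,z)\le(1+\varepsilon)d(G,z)+\varepsilon/m .$$
Repetition makes all $T$ calls succeed with high probability.

Theorem 6 for $G$, together with (1) and $\operatorname{dist}(G,\mathcal F^*)\le\varepsilon r$, gives cost at most $(\alpha+1+O(\alpha\varepsilon))r$. Rescale $\varepsilon$. ∎

**Remark.** The proof of Theorem 6 applies to any set of $0/1$ vectors and any compact convex subset of the unit cube containing it. For rankings under the Kendall distance, take the whole cube. Fitting is then weighted feedback arc set in tournaments with probability constraints, which has a polynomial-time approximation scheme [19]. So constrained rank aggregation has a polynomial-time reduction with ratio $\alpha+1+\varepsilon$. For an exact oracle, this improves the generic ratio $2.881$ of [8] to $2+\varepsilon$.

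## B A $5/4$-Approximation for the Fitting Problem

The points $z_t$ need not be averages of clusterings, so the consensus algorithms of [1, 2] do not apply to them as stated. The $3/2$-approximation of [9] for weights satisfying the triangle inequality does apply, and it would give $\alpha+7/5+\varepsilon$ in Theorem 1. We prove a better bound.

**Theorem 9.** *For fixed $\varepsilon>0$, the fitting problem has a deterministic polynomial-time $(5/4+\varepsilon)$-approximation.*

Put $a_{uv}=2z_{uv}-1$. Write $a(P)$ for the sum of $a$ over the pairs inside $P$. For disjoint sets $P,Q$, write $a(P,Q)$ and $z(P,Q)$ for the sums over the pairs between them. Then
$$d(\mathcal C,z)=\sum_ez_e-\sum_{K\in\mathcal C}a(K).$$

### B.1 Details of the Algorithm

Let $\mathcal C+S$ be obtained from $\mathcal C$ by removing the points of $S$ from their clusters and making $S$ a cluster. Define
$$\operatorname{gain}(S)=d(\mathcal C,z)-d(\mathcal C+S,z),\qquad\operatorname{ch}(S)=\operatorname{dist}(\mathcal C,\mathcal C+S).$$
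Call $\mathcal C$ *$\xi$-stable* if $\operatorname{gain}(S)\le\xi\operatorname{ch}(S)$ for every $S\subseteq V$.

**Lemma 10.** *For fixed $\xi\in(0,1)$, a $\xi$-stable clustering can be found in polynomial time.*

**Proof:** Let $Z$ be the matrix of $z$ with unit diagonal. Let $H$ be the sum of $Z$ and its block-diagonal restriction to the clusters of $\mathcal C$. Then $H$ is positive semidefinite, with entries in $[0,2]$. We have
$$\operatorname{gain}(S)=a(S)+\sum_{K\in\mathcal C}a(S\cap K)-\sum_{K\in\mathcal C}\sum_{v\in S\cap K}a(\{v\},K\setminus\{v\}).$$
Thus, for a vector $c$ that does not depend on $S$,
$$\operatorname{gain}(S)=1_S^\top H1_S-\tfrac12|S|^2-\tfrac12\sum_K|S\cap K|^2+\langle c,1_S\rangle .$$

For $u\in\mathbb R^V$, put $\operatorname{err}_u(S)=(1_S-u)^\top H(1_S-u)\ge0$. The function $\operatorname{gain}-\operatorname{err}_u$ is affine in $1_S$, apart from the terms in $|S|$ and $|S\cap K|$. It can therefore be maximized exactly. For each $K$ and each value of $|S\cap K|$, take the points with the largest coefficients, and combine the clusters by dynamic programming on $|S|$.

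Let $q=\lceil64/\xi^2\rceil$. We try every $u=1_K$ with $K\in\mathcal C$, and every $u=\frac sq\sum_{i=1}^q1_{\{v_i\}}$ with $s\in[n]$ and $v_i\in V$.

We claim that every nonempty $S$ has a candidate with $\operatorname{err}_u(S)\le\frac\xi2\operatorname{ch}(S)$. Taking $s=|S|$ and sampling the $v_i$ uniformly from $S$ gives expected error at most $2|S|^2/q$. Taking $u=1_K$ gives error at most $2|S\triangle K|^2$.

- Suppose some $K$ contains at least half of $S$. Then $\operatorname{ch}(S)\ge|S||S\triangle K|/2$. The smaller of the two errors is at most their geometric mean, which is at most $4\operatorname{ch}(S)/\sqrt q$.
- Otherwise $\operatorname{ch}(S)\ge|S|^2/4$, and the first error is at most $8\operatorname{ch}(S)/q$.

This proves the claim. If $\mathcal C$ is not $\xi$-stable, a violating set has $\operatorname{ch}(S)\ge1$, so the search finds a set with gain more than $\xi/2$. We insert such sets for as long as the search finds one. There are $O(n^2/\xi)$ insertions. ∎

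### B.2 Approximation Guarantee

Let $\mathcal C$ be $\xi$-stable. For $S\subseteq V$, let $K_1,K_2,\dots$ be the clusters of $\mathcal C$ that meet $S$, and put
$$Q_j=S\cap K_j,\qquad A_j=K_j\setminus S,\qquad B_j=S\setminus K_j,\qquad\tau_j=|Q_j||B_j|-z(Q_j,B_j).$$
Then $a(Q_j,B_j)=|Q_j||B_j|-2\tau_j$, and
$$\operatorname{gain}(S)=\sum_j\big(\tfrac12a(Q_j,B_j)-a(Q_j,A_j)\big),\qquad\operatorname{ch}(S)=\sum_j|Q_j|\big(\tfrac12|B_j|+|A_j|\big).$$
Define the *excess*
$$E(S)=\frac12\sum_j\big(a(Q_j,B_j)-a(Q_j,A_j)\big)-\frac18\sum_j\big(\tau_j+z(S,A_j)\big).$$

**Lemma 11.** *$E(S)\le2\xi\operatorname{ch}(S)$ for every $S\subseteq V$.*

**Proof:** We use induction on the number of pieces $Q_j$. The empty set is trivial. Removing $Q_j$ from $S$ leaves the other sets $Q_i,A_i$ unchanged. Dropping some nonpositive terms, we get
$$E(S)-E(B_j)\le a(Q_j,B_j)-\tfrac12a(Q_j,A_j)-\tfrac14\tau_j-\tfrac18z(S,A_j).\tag{7}$$
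Also $\operatorname{ch}(B_j)+|Q_j||A_j|\le\operatorname{ch}(S)$.

*Case 1: $a(Q_j,B_j)\le0$ for some $j$.* Stability gives $-a(Q_j,A_j)=\operatorname{gain}(Q_j)\le\xi|Q_j||A_j|$. The claim follows from (7) and the induction hypothesis.

*Case 2: $a(Q_j,B_j)>0$ for all $j$.* Then $\tau_j<|Q_j||B_j|/2$. With $s=|S|$, define
$$\sigma_j=\frac{4\tau_j}{s^2},\qquad t_j=\Big(\frac{4\sigma_j-1}{4\sigma_j+1}\Big)^+,$$
$$p_j=\frac{(1-t_j)|Q_j|}{2s},\qquad q_j=\frac{1+t_j}{16},\qquad\mu_j=(p_j-q_j)^+ .$$
Note that $0\le\mu_j\le|Q_j|/(2s)$. The clustering $\mathcal C+(S\cup A_j)$ is obtained from $\mathcal C+S$ by merging $S$ with $A_j$. Therefore
$$\Gamma:=\Big(1-\sum_j\mu_j\Big)\operatorname{gain}(S)+\sum_j\mu_j\operatorname{gain}(S\cup A_j)=\operatorname{gain}(S)+\sum_j\mu_ja(S,A_j).$$
By stability, $\Gamma\le\xi\big(\operatorname{ch}(S)+\sum_j\mu_js|A_j|\big)\le2\xi\operatorname{ch}(S)$. Using (7) and collecting terms,
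$$E(S)-\Gamma+\sum_jt_j\big(E(S)-E(B_j)\big)\le\sum_j(I_j+J_j),\tag{8}$$
where
$$I_j=t_j\big(|Q_j||B_j|-\tfrac94\tau_j\big)-\tfrac18\tau_j,\qquad J_j=\tfrac{1-t_j}2a(Q_j,A_j)-\mu_ja(S,A_j)-2q_jz(S,A_j).$$
We show that both are nonpositive, dropping the index $j$.

*The term $I$.* If $t=0$, there is nothing to prove. Otherwise, $|Q||B|\le s^2/4$ gives
$$I\le\frac{s^2}4\Big(\frac{4\sigma-1}{4\sigma+1}\Big(1-\frac{9\sigma}4\Big)-\frac\sigma8\Big)=-\frac{s^2(76\sigma^2-49\sigma+8)}{32(4\sigma+1)}.$$
This is negative because $49^2<4\cdot76\cdot8$.

*The term $J$.* Fix $u\in A$. Let $x$ and $\omega$ be the averages of $z_{uv}$ over $v\in Q$ and over $v\in S$, respectively. For $v\in Q$ and $v'\in B$, the triangle inequality gives $z_{uv}-z_{uv'}\le1-z_{vv'}$. Averaging,
$$x-\omega\le e:=\frac{\tau}{s|Q|},\qquad\text{and}\qquad e\le\frac{|B|}{2s}\le\frac12 .$$
The contribution of $u$ to $J$, divided by $s$, is
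$$p(2x-1)-\mu(2\omega-1)-2q\omega\ \le\ \min(p,q)(2\omega-1)-2q\omega+2pe\ \le\ 2pe-\min(p,q).$$
We have $2pe\le p$ because $e\le\frac12$. We also have $2pe=(1-t)\sigma/4\le(1+t)/16=q$ by the choice of $t$. Hence $J\le0$.

Now (8) gives $(1+\sum_jt_j)E(S)\le\Gamma+\sum_jt_jE(B_j)$. Each of $\Gamma$ and $E(B_j)$ is at most $2\xi\operatorname{ch}(S)$, which completes the induction. ∎

**Proof of Theorem 9:** Let $G$ be any clustering, and sum over its clusters $S$.

- The first part of $E(S)$ sums to $d(\mathcal C,z)-d(G,z)$.
- The quantities $\frac12\sum_j(\tau_j+z(S,A_j))$ sum to at most $d(G,z)$. Indeed, they charge at most $1-z_e$ to a pair joined by $G$, and at most $z_e$ to a pair separated by $G$.
- $\sum_S\operatorname{ch}(S)\le2\operatorname{dist}(\mathcal C,G)\le2d(\mathcal C,z)+2d(G,z)$.

Lemma 11 therefore gives $(1-4\xi)\,d(\mathcal C,z)\le(\frac54+4\xi)\,d(G,z)$. Apply Lemma 10 with $\xi=\varepsilon/20$. ∎

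## C A Reduction for the $\ell$-Mean Objective

**Proof of Theorem 4:** Let $\kappa$ be the positive root of $\alpha+\kappa=1+2\alpha/\kappa$. Then $\alpha+\kappa=\frac12(1+\alpha+\sqrt{\alpha^2+6\alpha+1})$.

Fix $r$ such that $\mathbb G_r=\{G:\operatorname{cost}_\ell(G)\le r\}$ is nonempty. Take any distribution on $\mathbb G_r$, and let $y$ be its mean. We show that some clustering $X$ satisfies
$$\operatorname{cost}_\ell(X)+\alpha\,d(X,y)\le(\alpha+\kappa)r .\tag{9}$$

Put $c=d(y,y)/2$ and $d_i=d(\mathcal D_i,y)$, and assume that $d_1$ is the smallest. By convexity, the $\ell$-mean of the $d_i$ is at most $r$. In particular, $d_1\le r$.

If $c\le d_1/\kappa$, draw $X$ from the given distribution. The left side of (9) has expectation at most $r+2\alpha c\le(1+2\alpha/\kappa)r$.

Otherwise take $X=\mathcal D_1$. By (2), $\|\mathcal D_i-y\|^2=d_i-c$. The Cauchy–Schwarz inequality gives
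$$\operatorname{dist}(\mathcal D_1,\mathcal D_i)\le\big(\sqrt{d_i-c}+\sqrt{d_1-c}\big)^2\le\big((d_i-c)+c\big)\Big(1+\frac{d_1-c}c\Big)\le\kappa d_i .$$
So $\operatorname{cost}_\ell(X)\le\kappa r$ and $d(X,y)\le r$, which proves (9).

By the minimax theorem, there is a distribution of $X$ with $\mathbb E[\operatorname{cost}_\ell(X)+\alpha\operatorname{dist}(X,G)]\le(\alpha+\kappa)r$ for every $G\in\mathbb G_r$. It can be computed without the oracle. Suppose $\mathcal F^*\in\mathbb G_r$. By Markov's inequality and (1), querying $O(1/\varepsilon)$ independent samples gives cost at most $(1+\varepsilon)(\alpha+\kappa)r$ with probability at least $2/3$.

A nonzero optimum lies in $[1/m,n^2]$, so it suffices to try $O(\varepsilon^{-1}\log(2mn))$ powers of $1+\varepsilon$ as $r$. We also query one input, which covers optimum zero. Rescale $\varepsilon$. ∎

## D An Approximation Scheme for Proportional Fairness

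This section proves Theorem 5. Let $g$ be the greatest common divisor of the group sizes, and let $P=n/g$. Every fair set has size divisible by $P$ and splits into fair sets of size $P$. In particular, $\mathcal F^*$ has at most $g$ clusters.

Let $\delta\le1/10$ be a sufficiently small multiple of $\varepsilon$. The notation $O^*$ hides factors depending on $k$ and $\delta$, whereas $O$ hides absolute constants. To *guess* means to try all possibilities within the stated bounds. The algorithm returns the best fair clustering found.

Put $r_i=\operatorname{dist}(\mathcal F^*,\mathcal D_i)$. Guess the closest input, call it $\mathcal D_1$, and guess $r=r_1$. If $r=0$, then $\mathcal D_1$ is optimal, so assume $r\ge1$.

Let $A_i$ be the co-membership matrix of $\mathcal D_i$, with unit diagonal, and let $a_i$ be half the sum of its entries. Then
$$\operatorname{dist}(X,\mathcal D_i)=a_i+\sum_{S\in X}\big(\tfrac12|S|^2-1_S^\top A_i1_S\big).\tag{10}$$
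Since $A_i$ is positive semidefinite, all vectors $x,u$ satisfy
$$x^\top A_ix-\big(2u^\top A_ix-u^\top A_iu\big)=(x-u)^\top A_i(x-u)\ge0 .\tag{11}$$

### D.1 Structure of $\mathcal F^*$

For each $K\in\mathcal D_1$ with $|K|>\sqrt r/\delta$, let $S_K\in\mathcal F^*$ have the largest intersection with $K$. Every point of $K$ is separated by $\mathcal F^*$ from at least $|K\setminus S_K|$ points of $K$. So $\sum_K|K||K\setminus S_K|\le2r$, and $|K\cap S_K|\ge|K|/2$. Counting joined pairs gives $\sum_K|K\cap S_K||S_K\setminus K|\le2r$. Together,
$$\sum_K|K|\,|K\triangle S_K|\le6r .\tag{12}$$
Thus $|K\triangle S_K|<6\delta^2|K|$, so the sets $S_K$ are distinct. Under either hypothesis of the theorem, there are at most $k$ such clusters $K$.

We can therefore choose $h=\sqrt r\,\delta^{-j}$, with $1\le j\le k+1$, so that no cluster of $\mathcal D_1$ has size in $(h,h/\delta]$. Call $K\in\mathcal D_1$ *huge* if $|K|>h/\delta$. Let $W$ be the union of the other clusters of $\mathcal D_1$.

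Each $S\in\mathcal F^*$ satisfies $|S\cap W|(|S\cap W|-h)\le2r\le2h^2$, so $|S\cap W|\le2h$. Under either hypothesis, it follows that
$$|W|\le2kh=O^*(\sqrt r).$$
By (12), $\sum_{K\text{ huge}}|K\triangle S_K|\le6\delta r/h\le h$.

Now consider the clusters $S\in\mathcal F^*$ other than the $S_K$ with $K$ huge. They contain at most $6\delta r/h$ points outside $W$ in total, and each has size at most $3h$. Replacing each by $S\cap W$ therefore lowers $\sum_S1_S^\top A_i1_S$ by at most $36\delta r$. Those with $|S\cap W|\le\delta r/(2kh)$ then contribute at most $\delta r$ to this sum. Call the remaining ones $S_1,\dots,S_q$. Their number is $q\le4k^2h^2/(\delta r)=O^*(1)$.

We use one *label* for each huge $K$, the labels $1,\dots,q$, and a label $0$ for all other clusters. Let $x^*$ be the labeling of the points given by $\mathcal F^*$. Guess the number $s_\lambda$ of points with each label $\lambda$.

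A labeling $x$, with classes $T_\lambda$, is *admissible* if each $T_\lambda$ is a fair set of size $s_\lambda$. It yields a fair clustering $\mathcal F(x)$, in which every $T_\lambda$ with $\lambda\ne0$ is a cluster and $T_0$ is split into fair sets of size $P$.

### D.2 Affine Upper Bounds

Below, "affine" means affine in the indicators $[x(v)=\lambda]$.

**Lemma 12.** *One of polynomially many guesses yields affine functions $f_1,\dots,f_m$ and weights $\omega_v\ge0$ such that:*

1. *$\operatorname{dist}(\mathcal F(x),\mathcal D_i)\le f_i(x)$ for every admissible $x$;*
2. *$f_i(x^*)\le(1+O(\delta))r_i$;*
3. *relabeling $v$ changes $f_i-f_1$ by at most $\omega_v$, and $\Omega:=\sum_v\omega_v=O^*(r)$.*

**Proof:** We construct affine functions $L_{i,\lambda}(T)\le1_T^\top A_i1_T$ and set
$$f_i(x)=a_i+\tfrac12s_0P+\sum_{\lambda\ne0}\big(\tfrac12s_\lambda^2-L_{i,\lambda}(T_\lambda)\big).$$
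Property 1 then follows from (10).

*Labels $1,\dots,q$.* We use a weak regularity argument [16]. Put $\nu=\delta r/(4qk^2h^2)$. For a label $j$, start with $u_j=0$ and write $b=1_{S_j\cap W}-u_j$.

Suppose a cluster $B$ of some input has $|\langle b,1_B\rangle|>\nu|W|$. Add $\pm\nu1_{B\cap W}$ to $u_j$, with the sign of $\langle b,1_B\rangle$, and clip the entries to $[0,1]$. This lowers $\|b\|^2$ by at least $\nu^2|W|$. So the process stops within $\nu^{-2}=O^*(1)$ steps, and we can guess the steps.

At the end, for every $i$,
$$b^\top A_ib=\sum_{B\in\mathcal D_i}\langle b,1_B\rangle^2\le\nu|W|^2\le\delta r/q .$$
Define $L_{i,j}(T)=2u_j^\top A_i1_{T\cap W}-u_j^\top A_iu_j$. This is a valid lower bound by (11) and the nonnegativity of $A_i$. At $T=S_j$, it is within $\delta r/q$ of $1_{S_j\cap W}^\top A_i1_{S_j\cap W}$.

*Huge labels.* Put $e_i(v,K)=\big|((A_i-A_1)1_K)_v\big|\in[0,|K|]$. Taking $u=1_K$ in (11) gives
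$$1_T^\top A_i1_T\ge1_K^\top A_i1_K-2|K||K\setminus T|+2\sum_{v\in T\triangle K}e_i(v,K),\tag{13}$$
with slack at most $|T\triangle K|^2$. At $T=S_K$, these slacks sum to at most $36\delta^2r$. We obtain $L_{i,K}$ by keeping in the last sum only the pairs $(v,K)$ in a set $U$. As in the closest string scheme of Li, Ma and Wang [20], $U$ is determined by a few inputs.

Give the pair $(v,K)$ weight $|K|$. The set $Z=\{(v,K):v\in S_K\triangle K\}$ has weight at most $6r$. The set $U_i=\{(v,K):e_i(v,K)\ge\delta|K|\}$ has weight at most $2\operatorname{dist}(\mathcal D_1,\mathcal D_i)/\delta\le4r_i/\delta$.

Start with $U=\emptyset$. While there is an $i$ with $r_i\le r/\delta$ for which $(Z\cap U_i)\setminus U$ has weight more than $\delta r$, add $U_i$ to $U$. There are at most $6/\delta$ steps, which we guess, and $U$ has weight $O^*(r)$.

At the end, the omitted sum $\sum_{Z\setminus U}e_i$ is at most $\delta r+6\delta r$ if $r_i\le r/\delta$. Otherwise it is at most $6r\le6\delta r_i$.

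Property 2 follows by adding these errors to those of Section D.1. Here we also use $s_0P\le\sum|S|^2$, where the sum is over the clusters of $\mathcal F^*$ with label $0$. Property 3 holds with
$$\omega_v=2\sum_{K:(v,K)\in U}|K|+4|W|\cdot[v\in W].\qquad∎$$

### D.3 Rounding the Assignment

Let $\Lambda=O^*(1)$ be the number of labels, and put $\beta=\ln(2m)/(\delta r)$. Call $v$ *heavy* if $\beta\Lambda\Omega\,\omega_v>\delta r$. There are at most $\beta\Lambda\Omega^2/(\delta r)=O^*(\log 2m)$ heavy points. We can therefore guess their labels in $x^*$ in polynomial time, and we keep these labels fixed.

Minimize $\|(f_i(\bar x))_i\|_\ell$, within a factor $1+\delta$, over fractional labelings $\bar x$ that satisfy the color quotas and agree with the fixed labels. This is a convex program, and $x^*$ is feasible for it. We round by short exchanges, in the spirit of [10].

**Lemma 13.** *An admissible labeling $x$ with $f_i(x)\le f_i(\bar x)+2\delta r$ for all $i$ can be found in polynomial time.*

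**Proof:** An *exchange* cyclically permutes the labels of some non-heavy points that have the same color and distinct labels. It moves at most $\Lambda$ points and preserves admissibility. Let
$$\Psi(x)=\ln\sum_i\exp\big(\beta(f_i(x)-f_i(\bar x))\big).$$
Start with any admissible labeling that respects the fixed labels. Apply exchanges as long as one lowers $\Psi$ by more than $1/n$. There are polynomially many exchanges, and $|\Psi|$ is polynomially bounded, so this takes polynomial time.

At the final $x$, let $\pi_i\propto\exp(\beta(f_i(x)-f_i(\bar x)))$ be a probability vector. Suppose an exchange $C$ changes $f_i$ by $\Delta_i(C)$, and let $\omega(C)$ be the total weight of its points. We have $|\Delta_i(C)-\Delta_1(C)|\le\omega(C)$. Hoeffding's lemma gives
$$-\frac1n\le\ln\sum_i\pi_ie^{\beta\Delta_i(C)}\le\beta\sum_i\pi_i\Delta_i(C)+\frac{\beta^2\omega(C)^2}2 .\tag{14}$$

For each color, form a directed multigraph on the labels. It has an arc $x(v)\to\lambda$ of weight $\bar x_{v\lambda}$ for each point $v$ of that color and each $\lambda\ne x(v)$. These weights form a circulation. Decomposing it into simple cycles writes $\bar x-x$ as a combination of exchanges, with coefficients $\mu_C\ge0$ and $\sum_{C\ni v}\mu_C\le1$.

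Hence $\sum_C\mu_C\le n$ and $\sum_C\mu_C\omega(C)\le\Omega$. Since no moved point is heavy, $\beta\sum_C\mu_C\omega(C)^2\le\delta r$. Summing (14) with the weights $\mu_C$ gives
$$\beta\sum_i\pi_i\big(f_i(x)-f_i(\bar x)\big)\le1+\beta\delta r/2 .$$
The left side equals $\Psi(x)$ minus the entropy of $\pi$, and that entropy is at most $\ln m$. Therefore
$$\max_i\big(f_i(x)-f_i(\bar x)\big)\le\frac{\Psi(x)}\beta\le\frac{1+\ln m}\beta+\frac{\delta r}2\le2\delta r .\qquad∎$$

**Proof of Theorem 5:** For the correct guesses, Lemmas 12 and 13 give $\operatorname{dist}(\mathcal F(x),\mathcal D_i)\le f_i(\bar x)+2\delta r$ for all $i$. The $\ell$-mean of the $f_i(\bar x)$ is at most $(1+O(\delta))\operatorname{cost}_\ell(\mathcal F^*)$, and $r\le\operatorname{cost}_\ell(\mathcal F^*)$. Minkowski's inequality completes the proof. ∎

## E Hardness for Black-Box Reductions

**Proof of Theorem 3:** Choose $\delta\le1/10$ with $6\delta(1+\alpha)<\varepsilon$. For an integer $b\ge2/\delta$, put
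$$N=\lceil\alpha b/\delta\rceil,\qquad j=\lfloor(1-2\delta)\alpha b/2\rfloor .$$
Let $V$ be the disjoint union of sets $L$ and $W$, with $|L|=N$ and $|W|=b$. Then $n\le(1+\delta)N$ and $(1-3\delta)\alpha b/2\le j\le\delta N/2$. The two inputs are $\mathcal D_1=\{V\}$ and $\mathcal D_2=\{L,W\}$.

**The constraint.** Choose $A\subseteq W$ uniformly at random. A cluster is *allowed* if it contains at most $N-j$ points of $L$, or if it equals $L\cup A$. Let $\mathbb F_A$ consist of the clusterings whose clusters are all allowed. So the constraint is a condition on individual clusters, as in the framework of [6].

Call a clustering *special* if $L\cup A$ is one of its clusters. Call it *ordinary* if each of its clusters has at most $N-j$ points of $L$. The family $\mathbb F_A$ consists of exactly these two types, and the ordinary clusterings do not depend on $A$.

**The gap.** Every pair in $L\times W$ disagrees with exactly one input. An ordinary clustering also separates at least $j(N-j)$ pairs of $L$, and each of these disagrees with both inputs. For every $\ell$, its cost is therefore at least
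$$\frac{bN}2+j(N-j)\ge(1+\alpha)(1-4\delta)\frac{bN}2 .$$

The special clustering $\{L\cup A,\,W\setminus A\}$ is within distance $n\max(|A|,b-|A|)$ of both inputs. By Hoeffding's inequality, this is at most $(1+\delta)^2bN/2$, except with probability $2e^{-\delta^2b/2}$. Outside this event, every ordinary clustering has approximation ratio at least $(1+\alpha)(1-6\delta)>\alpha+1-\varepsilon$.

**The oracle.** For every $X$, fix a closest ordinary clustering $\mathcal O_0(X)$. At most one cluster of $X$ has more than $N-j$ points of $L$, and making at most $j$ of those points singletons gives an ordinary clustering. Hence
$$\operatorname{dist}(X,\mathcal O_0(X))\le jn\le\alpha(1-\delta)\frac{bN}2 .\tag{15}$$
The oracle $\mathcal O_A$ returns $\mathcal O_0(X)$ whenever that is a valid $\alpha$-approximate answer for $\mathbb F_A$. Otherwise it returns a closest member of $\mathbb F_A$. By construction, it is an $\alpha$-oracle.

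Fix $X$. For $v\in W$, let $c_v$ count the pairs in $\{v\}\times L$ on which $X$ disagrees with a special clustering. The $c_v$ are independent, lie in $[0,N]$, and have mean $N/2$. By Hoeffding's inequality, except with probability $e^{-\delta^2b/2}$, the clustering $X$ is at distance more than $(1-\delta)bN/2$ from every special clustering. Call such an $X$ *far*. By (15), every far $X$ has $\mathcal O_A(X)=\mathcal O_0(X)$.

**Indistinguishability.** Consider a reduction that makes at most $Q$ calls. Fix its random bits and run it with $\mathcal O_0$. Its queries and its output do not depend on $A$. With probability at least $1-(Q+3)e^{-\delta^2b/2}$, all of them are far and the gap above holds.

On this event, the run with $\mathcal O_A$ is identical, and its output is not special. The output is therefore either infeasible or worse than $(\alpha+1-\varepsilon)$-approximate.

By averaging, there is a fixed $A$ on which the reduction succeeds with probability at most $(Q+3)e^{-\delta^2b/2}$. Since $n=O(\alpha b/\delta)$, the theorem follows for a sufficiently small $c>0$ and all large $b$. ∎
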